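# A Short Proof of the Non-Gaussian Master Theorem for Polynomially Smooth Tensor Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Does one need a combinatorial expansion of high moments to show that the limit of a Tensor Program ignores the distribution of its matrices? We show that one does not. Golikov and Yang proved that the scalars of a program converge to their Gaussian limits almost surely and in every $L^p$, $p<\infty$. Their theorem assumes polynomially smooth nonlinearities, Gaussian initial vectors, convergent initial scalars with bounded moments, and independent centered matrix entries with variance $1/n$ and $k$th moments $O(n^{-k/2})$. We prove it in full from one closure lemma, whose proof Taylor expands in one matrix entry at a time and never beyond second order. As in the original proof, the Gaussian Master Theorem supplies the limit. A short appendix makes this input unnecessary as well.

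## 1 Introduction

**Universality of Tensor Programs.** A Tensor Program is a finite composition of matrix multiplications, coordinatewise nonlinearities and averages. Such programs express the forward pass, the backward pass and the training of wide neural networks. Yang [13] found their infinite-width limits for Gaussian matrices. The Non-Gaussian Master Theorem of Golikov and Yang [6, Theorem 3.7] gives the same limits for other matrices with independent entries, provided that two moments match, the higher moments have the Gaussian scaling, and the nonlinearities are polynomially smooth.

**The existing proof.** Matrices are reused, so in a sum $T=\sum_\beta a_\beta z_\beta$ along a matrix row, the coefficients $z_\beta$ depend on the entries $a_\beta$. The proof in [6] multiplies out $T^p$ and sorts the terms by their pattern of repeated indices. It then Taylor expands each term in all of its entries, to an order dictated by the pattern. A separately constructed backpropagation program sharpens the resulting derivative bounds. Finally, a second expansion of the same kind controls an interpolation between Gaussian and non-Gaussian matrices. These steps occupy Appendices H–L of [6].

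**One factor at a time.** We never multiply out $T^p$. If the $a_\beta$ were Gaussian with variance $1/n$, integration by parts in a single factor would give

$$
\mathbb E\,T^p=\frac1n\sum_\beta \mathbb E\,\partial_\beta\big(z_\beta T^{p-1}\big),
\qquad
\partial_\beta T=z_\beta+\sum_\gamma a_\gamma\,\partial_\beta z_\gamma .
$$

The derivative of $T$ is a sum of the same kind as $T$. So a product of $p$ such sums has become an *average* of products of $p-1$ of them, and after $p$ rounds none is left.

For a general distribution, Taylor's formula in the single entry $a_\beta$ replaces integration by parts. Its remainder involves other values of that entry. We therefore ask from the start that all bounds survive when a bounded number of entries are *pinned* at arbitrary values. With this hypothesis the induction closes.

**Contributions.**

- We prove the Non-Gaussian Master Theorem at full strength (Theorem 2.4), together with the interpolation bound behind it [6, Theorem 5.2]. Lemma 4.3 replaces both moment expansions, and two chain rule identities replace the backpropagation program.
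- The same proof compares dense matrices with sparse ones of constant average degree. Appendix A uses this to show that the limit exists without appeal to the Gaussian Master Theorem.

## 2 Tensor Programs and the Master Theorem

A *Tensor Program* starts from matrices $A^1,\dots,A^L\in\mathbb R^{n\times n}$, initial vectors $g^1,\dots,g^{M_0}\in\mathbb R^n$ and initial scalars $c^1,\dots,c^{M_0}\in\mathbb R$. For $i=M_0+1,\dots,M$ it computes

$$
x^i_\alpha=\phi^i(g^1_\alpha,\dots,g^{i-1}_\alpha;c^1,\dots,c^{i-1}),\qquad
g^i=W^ix^i,\qquad
c^i=\frac1n\sum_{\alpha=1}^n x^i_\alpha, \tag{1}
$$

where each $W^i$ is one of the $A^l$ or its transpose. The numbers $L,M_0,M$, the functions $\phi^i$ and the choices of $W^i$ do not depend on $n$. We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

**Definition 2.1.** A function is *polynomially smooth* if it is $C^\infty$, and the function and each of its partial derivatives grow at most polynomially.

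**Setup 2.2.** Assume the following.

1. The initial vectors have iid standard Gaussian entries and are independent of the matrices.
2. The initial scalars converge almost surely to constants, and each of their moments is bounded uniformly in $n$.
3. The matrix entries are jointly independent. Every entry $a$ satisfies $\mathbb Ea=0$, $\mathbb Ea^2=1/n$ and $\mathbb E|a|^k\le\nu_kn^{-k/2}$ for $k\ge3$, with fixed constants $\nu_k$.
4. Every $\phi^i$ is polynomially smooth.

This is Setup 3.6 of [6], with the moment condition on initial scalars written as in Definition J.1 there. The entries need not be identically distributed. We allow the initial scalars to depend on the matrices and initial vectors in any way.

**Theorem 2.3** (Gaussian Master Theorem [13]; see [6, Theorem 3.4]). *Consider Setup 2.2 with iid $\mathcal N(0,1/n)$ matrix entries, independent of the initial vectors and scalars. Then each $c^i$ converges almost surely to a constant $\mathring c^i$, determined by the program and the limits of the initial scalars.*

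The cited result covers all pseudo-Lipschitz nonlinearities, which include the polynomially smooth ones. Our goal is the following theorem.

**Theorem 2.4** (Non-Gaussian Master Theorem [6, Theorem 3.7]). *Under Setup 2.2, every scalar satisfies $c^i\to\mathring c^i$ as $n\to\infty$, almost surely and in $L^p$ for all $p\in[1,\infty)$.*

## 3 Proof of the Master Theorem

We compare two runs of one program on different matrices. The parameter $\delta$ below is there for Appendix A. Until then, the reader may take $\delta=n^{-1/2}$.

**Setup 3.1.** Fix a program with polynomially smooth nonlinearities, and constants $(\nu_k)_{k\ge3}$ and $(R_q)_{q\ge1}$. Let $n^{-1/2}\le\delta\le1$, and let $A$ and $\tilde A$ be two lists of $L$ matrices. Assume the following.

1. The entries of $A$, of $\tilde A$ and of the initial vectors are jointly independent, and those of the initial vectors are standard Gaussian.
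2. Every entry $a$ of $A$ or $\tilde A$ satisfies $\mathbb Ea=0$, $\mathbb Ea^2=1/n$ and $\mathbb E|a|^k\le\nu_k\delta/n$ for $k\ge3$.
3. The vector $\Theta$ of initial scalars satisfies $\mathbb E|\Theta|^q\le R_q$ for all $q$. No independence is required of it.

**Definition 3.2** (Interpolated program, after [6]). For $t\in[0,\pi/2]$, put
$$A(t)=\tilde A\cos t+A\sin t .$$
For a scalar $c$ of the program, $c(t)$ is its value when the matrices are $A(t)$. The initial vectors and scalars do not vary with $t$. A dot denotes $d/dt$.

**Theorem 3.3.** *Under Setup 3.1, every scalar $c$ and every $p\in[1,\infty)$ satisfy*
$$
\sup_t\|c(t)\|_p\le C,\qquad \sup_t\|\dot c(t)\|_p\le C\delta,\qquad \|c(\pi/2)-c(0)\|_p\le C\delta ,
$$
*where $C$ depends only on $p$, the program, $(\nu_k)$ and $(R_q)$.*

We prove this in Section 4. The Master Theorem follows from it as in [6].

*Proof of Theorem 2.4.* Let $\tilde A$ have iid $\mathcal N(0,1/n)$ entries, independent of everything else, and enlarge the $\nu_k$ to cover this law. Since $n^{-k/2}\le n^{-3/2}$ for $k\ge3$, Setup 3.1 holds with $\delta=n^{-1/2}$, and $c^i=c^i(\pi/2)$.

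Theorem 3.3 gives $\mathbb E|c^i-c^i(0)|^4=O(n^{-2})$. This is summable, so $c^i-c^i(0)\to0$ almost surely. By Theorem 2.3, $c^i(0)\to\mathring c^i$ almost surely, and hence so does $c^i$. Finally, $c^i$ is bounded in $L^{2p}$. So $|c^i-\mathring c^i|^p$ is uniformly integrable, and the convergence also holds in $L^p$. ∎

## 4 Proof of Theorem 3.3

Call a position $\kappa=(l,\alpha,\beta)$ in one of the matrices a *site*, and set

$$
a_\kappa=A(t)_\kappa,\qquad b_\kappa=\frac{\dot A(t)_\kappa}{n\delta},\qquad \omega_\kappa=(a_\kappa,b_\kappa).
$$

For fixed $t$, the pairs $\omega_\kappa$ are independent of each other and of the initial vectors. The chain rule gives

$$
\dot c=\delta\cdot nDc,\qquad\text{where } D=\sum_\kappa b_\kappa\frac{\partial}{\partial a_\kappa}. \tag{2}
$$

Our task is thus to bound the moments of $c$ and $nDc$.

### 4.1 Taylor Expansion at One Site

**Lemma 4.1.** *Let $K\ge0$ be an integer. Suppose that $h\in C^2(\mathbb R^2)$ and its partial derivatives of order at most two are bounded in absolute value by $B(1+|w|)^K$ at every $w\in\mathbb R^2$. Then*
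$$
|\mathbb E\,a_\kappa h(\omega_\kappa)|\le \frac{CB}{n},\qquad |\mathbb E\,b_\kappa h(\omega_\kappa)|\le \frac{CB}{n^2},
$$
*where $C$ depends only on $K$ and $(\nu_k)$.*

*Proof.* Write $(a,b)=\omega_\kappa$. Both coordinates are centered. Also $\mathbb E\,ab=0$, because
$$n\delta\,\mathbb E\,ab=\sin t\cos t\,(\mathbb EA_\kappa^2-\mathbb E\tilde A_\kappa^2).$$
Let $\rho=|A_\kappa|+|\tilde A_\kappa|$. Then $|a|\le\rho$ and $|b|\le\rho/(n\delta)\le\rho$, and Setup 3.1 gives

$$
\mathbb E\,\rho^2(1+\rho)^K\le C/n,\qquad \mathbb E\,\rho^3(1+\rho)^K\le C\delta/n .
$$

Subtracting $h(0,0)$ from $h$ does not change $\mathbb E\,ah(a,b)$, and the difference is at most $CB\rho(1+\rho)^K$ in absolute value. This proves the first bound.

Subtracting $h(0,0)+a\,\partial_1h(0,0)$ does not change $\mathbb E\,bh(a,b)$. By Taylor's formula, first from $(0,0)$ to $(a,0)$ and then to $(a,b)$, the difference is at most $CB(a^2+|b|)(1+\rho)^K$ in absolute value. Hence

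$$
|\mathbb E\,bh(a,b)|\le CB\left(\frac1{n\delta}\cdot\frac\delta n+\frac1{(n\delta)^2}\cdot\frac1n\right)\le\frac{2CB}{n^2},
$$

since $n\delta^2\ge1$. ∎

### 4.2 Pinned Expectations

Until Section 4.5, replace the initial scalars by a deterministic variable $\theta\in\mathbb R^{M_0}$. We work with polynomially smooth functions of $\theta$, the pairs $\omega_\kappa$ and the initial vectors, all regarded as free variables.

A *family* is a collection of such functions, indexed by $n$ and possibly by further labels such as a coordinate $\alpha$ or a site $\kappa$. For a family $F$, let $\partial^kF$ be the family of all $k$th order partial derivatives of its members in the variables $\theta_j,a_\kappa,b_\kappa$.

Let $S$ be a set of sites, and let $v$ be any value of the vector $(\theta,(\omega_\kappa)_{\kappa\in S})$. The *pinned expectation* $\mathbb E_{S,v}$ fixes these variables at $v$. It integrates the initial vectors and the remaining $\omega_\kappa$ against their laws at time $t$.

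**Definition 4.2.** A family $F$ is *mean-bounded* if for every $r\ge0$ there is a constant $C$ such that

$$
|\mathbb E_{S,v}F|\le C(1+|v|)^C\qquad\text{for all } |S|\le r\text{ and all } v. \tag{3}
$$

One constant must serve for all members of the family, all $t$, and all $\delta$ and matrix laws allowed by Setup 3.1. The family is *tame* if $(\partial^kF)^p$ is mean-bounded for every $k\ge0$ and every even $p\ge 2$. A vector is tame if its entries form a tame family.

The absolute value in (3) is outside the expectation. Tame families are mean-bounded by Cauchy–Schwarz. Constants, the coordinates of $\theta$ and the initial vectors are tame. Tameness is preserved by the following operations.

- *Differentiation.* This is immediate from the definition.
- *Averaging.* If $x$ is a tame vector, then $\frac1n\sum_\alpha x_\alpha$ is tame, by convexity of even powers.
- *Composition.* If $F_1,\dots,F_m$ are tame and $\psi$ is a fixed polynomially smooth function, then $\psi(F_1,\dots,F_m)$ is tame. Indeed, a derivative of order $k$ is a sum of boundedly many terms, each a derivative of $\psi$ at $(F_1,\dots,F_m)$ times at most $k$ derivatives of the $F_j$. Polynomial growth and Hölder's inequality bound the moments of each term. In particular, sums and products of a fixed number of tame families are tame.

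### 4.3 The Closure Lemma

**Lemma 4.3.** *Take either*

- *(a) $\xi_\kappa=a_\kappa$ and $N=n$, or*
- *(b) $\xi_\kappa=b_\kappa$ and $N=n^2$.*

*Let $I$ be a set of at most $N$ sites, possibly depending on the labels of the family. If $(z_\kappa)_{\kappa\in I}$ is tame, then so is $\sum_{\kappa\in I}\xi_\kappa z_\kappa$.*

*Proof.* **One factor.** We first show the following.

> $(\ast)$ If the families $G_\kappa$, $\partial G_\kappa$ and $\partial^2G_\kappa$ are mean-bounded, then $\sum_{\kappa\in I}\xi_\kappa G_\kappa$ is mean-bounded.

Fix $S$ and $v$ with $|S|\le r$. At most $r$ terms have $\kappa\in S$. In each of them $\xi_\kappa$ is a coordinate of $v$, so its pinned expectation is at most $|v|\cdot C(1+|v|)^C$ in absolute value.

For $\kappa\notin S$, pin this site as well. By independence,

$$
\mathbb E_{S,v}\,\xi_\kappa G_\kappa=\mathbb E\,\xi_\kappa h(\omega_\kappa),\qquad\text{where } h(w)=\mathbb E_{S\cup\{\kappa\},(v,w)}\,G_\kappa .
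$$

We may differentiate $h$ under the expectation, because $G_\kappa$ is polynomially smooth and all moments are finite. By the hypothesis with $r+1$ pinned sites, $h$ and its derivatives of order at most two are bounded by $K(1+|v|)^K(1+|w|)^K$ for a uniform integer $K$. Lemma 4.1 now bounds the term by $C(1+|v|)^K/N$. There are at most $N$ such terms, so $(\ast)$ follows.

**Induction on the number of factors.** Let $\mathcal T$ be the class of families of the form

$$
T=z_0+\sum_{\kappa\in I}\xi_\kappa z_\kappa,\qquad z_0\text{ and }(z_\kappa)\text{ tame}.
$$

This class is closed under differentiation. Indeed,

$$
\partial T=\Big(\partial z_0+\sum_{\kappa\in I}(\partial\xi_\kappa)z_\kappa\Big)+\sum_{\kappa\in I}\xi_\kappa\,\partial z_\kappa ,
$$

and the bracket is tame because at most one $\partial\xi_\kappa$ is nonzero, and that one equals $1$.

We claim that $F\,T_1\cdots T_m$ is mean-bounded whenever $F$ is tame and $T_1,\dots,T_m\in\mathcal T$. This holds for $m=0$. For $m\ge1$, write out the last factor only:

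$$
F\,T_1\cdots T_m=(Fz_0)\,T_1\cdots T_{m-1}+\sum_{\kappa\in I}\xi_\kappa G_\kappa,
\qquad G_\kappa=(Fz_\kappa)\,T_1\cdots T_{m-1}.
$$

The first term is mean-bounded by induction. By the product rule, each derivative of $G_\kappa$ of order at most two is a sum of at most $m^2$ products, each with one tame factor and $m-1$ factors from $\mathcal T$. These are also mean-bounded by induction. So $(\ast)$ applies, and the claim follows.

Taking $F=1$ and $T_1=\dots=T_p=\partial^kT$ shows that every $T\in\mathcal T$ is tame. ∎

Let $W$ be a matrix of the program or its transpose. Its entries are variables $a_\kappa$, and those of $DW$ are the corresponding $b_\kappa$. Applying case (a) to each row of $W$, and case (b) to all of its sites, we obtain

$$
u,x\text{ tame vectors}\quad\Longrightarrow\quad Wx\ \text{ and }\ \langle u,(DW)x\rangle\ \text{ are tame}. \tag{4}
$$

Here $\langle u,x\rangle=\sum_\alpha u_\alpha x_\alpha$, with no normalization.

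### 4.4 Induction over the Program

**Proposition 4.4.** *For every $i\le M$, the vector $g^i$ and the scalars $c^i$ and $nDc^i$ are tame. So is $\langle u,Dg^i\rangle$ for every tame vector $u$.*

*Proof.* For $i\le M_0$ this is clear, since $Dg^i=0$ and $Dc^i=0$. Let $i>M_0$, and assume the statement for all smaller indices. Then $x^i$ is tame by composition, $c^i$ by averaging, and $g^i=W^ix^i$ by (4).

For $j<i$, let $\gamma^j_\alpha$ and $\sigma^j_\alpha$ be the partial derivatives of $\phi^i$ in its $j$th vector argument and its $j$th scalar argument, evaluated as in (1). The vectors $\gamma^j$ and $\sigma^j$ are tame by composition. Let $u$ be a tame vector, and write $\odot$ for the entrywise product. The chain rule gives

$$
\langle u,Dx^i\rangle=\sum_{j<i}\langle u\odot\gamma^j,Dg^j\rangle+\sum_{j<i}\frac{\langle u,\sigma^j\rangle}{n}\cdot nDc^j .
$$

Each $u\odot\gamma^j$ is a tame vector, and each $\langle u,\sigma^j\rangle/n$ is a tame average. By the induction hypothesis, $\langle u,Dx^i\rangle$ is therefore tame for every tame $u$. Choosing the all-ones vector $u=\mathbf 1$ shows that $nDc^i$ is tame. Finally,

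$$
\langle u,Dg^i\rangle=\langle u,(DW^i)x^i\rangle+\langle (W^i)^\top u,Dx^i\rangle .
$$

The first term is tame by (4). The vector $(W^i)^\top u$ is also tame by (4), so the second term is of the kind just treated. ∎

### 4.5 Restoring the Initial Scalars

Let $f(\theta)$ be either $c$ or $nDc$, evaluated at the random pairs $\omega_\kappa$ and the random initial vectors. It remains to show that $\|f(\Theta)\|_p\le C$. If $\Theta$ is independent of the other variables, this follows from Proposition 4.4 with $S=\emptyset$ by conditioning on $\Theta$.

For general $\Theta$ we use the elementary Sobolev inequality. Put $m=M_0$, and let $\partial_J=\prod_{j\in J}\partial/\partial\theta_j$ for $J\subseteq\{1,\dots,m\}$. By tameness there is a $K$ with $\|\partial_Jf(\theta)\|_{2p}\le K(1+|\theta|^2)^K$ for all $J$. Hence $h(\theta)=f(\theta)(1+|\theta|^2)^{-K-m}$ satisfies $\|\partial_Jh(\theta)\|_{2p}\le C(1+|\theta|^2)^{-m}$. Apply the bound $|\varphi(y)|\le\int_y^{y+1}(|\varphi|+|\varphi'|)$ in each coordinate, and then Minkowski's inequality, to get

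$$
\Big\|\sup_\theta|h(\theta)|\Big\|_{2p}\le\sum_J\int_{\mathbb R^m}\|\partial_Jh(\theta)\|_{2p}\,d\theta\le C .
$$

Since $|f(\Theta)|\le(1+|\Theta|^2)^{K+m}\sup|h|$, Cauchy–Schwarz gives $\|f(\Theta)\|_p\le C$.

By (2), this proves the first two bounds of Theorem 3.3. Integrating the second over $t$ gives the third. The proofs of Theorems 3.3 and 2.4 are complete. ∎

## 5 Related Works

**Tensor Programs.** The closest work is Golikov and Yang [6]. We keep their interpolation, their use of the cancellation $\mathbb E\,a\dot a=0$, and their deduction of the Master Theorem from a bound on $\dot c$. Moving $W^i$ onto the test vector in Proposition 4.4 is the adjoint step behind their backpropagation program. The plan of interpolating while controlling derivatives of all orders goes back to Chen and Lam [3]. The new ingredients here are the pinned bounds of Definition 4.2 and the induction of Lemma 4.3. Yang and Littwin [14] extend the theorem to a richer language, following the strategy of [6].

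**Universality of iterative algorithms.** Moment and diagram expansions give universality for approximate message passing and related methods [2, 12, 7]. Chen and Lam [3] and Han [8] treat Lipschitz iterations with sub-Gaussian matrices. Dwivedi and Kim [5] obtain convergence in probability for Lipschitz message passing under a fourth-moment tail condition. Dandi et al. [4] derive limiting dynamics by a rigorous cavity method. We know of no earlier proof of Theorem 2.4 in its full generality that avoids the strategy of [6].

**Sources of the techniques.** Integrating by parts in one factor of a high moment is familiar from recursive moment estimates in random matrix theory [11, 9]. Lemma 4.3 adapts that idea. Comparisons between sparse and dense models appear in Korada and Montanari [10]. The local convergence of sparse random graphs, reproved in Appendix A, is classical; see [1] for the general method.

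## 6 Limitations

Like the original theorem, our result needs smooth nonlinearities, moments of all orders and a program of fixed length. Theorem 3.3 bounds the difference between two runs of the same width, and we claim no rate for $c^i-\mathring c^i$. Appendix A proves that the limit exists and is universal, but the explicit recursion for its value still comes from [13].

## A Doing Without the Gaussian Master Theorem

Nothing above depends on this appendix. Its purpose is to remove the one use of Theorem 2.3.

**Proposition A.1.** *Under Setup 2.2, each $c^i$ converges almost surely to a constant that depends only on the program and the limits of the initial scalars.*

Gaussian matrices satisfy Setup 2.2, so this constant is the Gaussian limit. Together with the uniform integrability in Section 3, the proposition gives Theorem 2.4 from first principles.

*Proof.* We use induction on $i$. The case $i\le M_0$ holds by assumption. Fix $i>M_0$, and suppose that $\Theta=(c^1,\dots,c^{i-1})$ converges almost surely to a constant $\mathring\Theta$ of the required kind. By Theorem 3.3, every moment of $\Theta$ is bounded.

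**Generating the initial vectors.** For $j\le M_0$, take a fresh matrix $Z^j$ with iid $\mathcal N(0,1/n)$ entries and put

$$
G^j=Z^j+\tfrac1n\,(g^j-Z^j\mathbf 1)\mathbf 1^\top .
$$

Then $G^j\mathbf 1=g^j$. The rows of $G^j$ are independent centered Gaussian vectors with covariance
$$\tfrac1n\big(\mathrm{Id}-\tfrac1n\mathbf 1\mathbf 1^\top\big)+\tfrac1{n^2}\mathbf 1\mathbf 1^\top=\tfrac1n\mathrm{Id}.$$
The $G^j$ are independent of each other and of the original matrices. Add them to the list $A$, and let $L$ count them too.

**Freezing the scalars.** For $\theta\in\mathbb R^{i-1}$, compute $g^j=G^j\mathbf 1$ for $j\le M_0$. Then run (1) up to step $i$, feeding $\theta_j$ to the nonlinearities in place of $c^j$. Let $f(A,\theta)$ be the resulting average of $x^i$, so that $c^i=f(A,\Theta)$.

After renumbering, this computation is itself a Tensor Program with initial scalars $\theta$. Its nonlinearities ignore its initial vectors and all computed scalars. We apply Sections 3 and 4 to this program.

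**Concentration.** Let $\tilde A$ be an independent Gaussian list, and put $\mu_n(\theta)=\mathbb Ef(\tilde A,\theta)$. Theorem 3.3 gives $\|f(A,\Theta)-f(\tilde A,\Theta)\|_4\le Cn^{-1/2}$. Integrating out $\tilde A$ and using Jensen's inequality, we get

$$
\|c^i-\mu_n(\Theta)\|_4\le Cn^{-1/2}.
$$

Thus $c^i-\mu_n(\Theta)\to0$ almost surely. Since $f$ is tame, $\nabla\mu_n$ is bounded on compact sets, uniformly in $n$. Hence $c^i-\mu_n(\mathring\Theta)\to0$ almost surely. The function $\mu_n$ does not involve the law of $A$, so it suffices to show that $\mu_n(\theta)$ converges for each fixed $\theta$.

**Comparison with sparse matrices.** For $1\le d\le n$, let $A^{(d)}$ have iid entries that equal $d^{-1/2}$ and $-d^{-1/2}$ with probability $d/(2n)$ each, and $0$ otherwise. These entries are centered with variance $1/n$. For $k\ge3$, their $k$th absolute moment is $d^{1-k/2}/n\le d^{-1/2}/n$.

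So the pair $A^{(d)},\tilde A$ satisfies Setup 3.1 with $\delta=d^{-1/2}$ and with constants $\nu_k$ independent of $d$. Writing $\mu_{n,d}=\mathbb Ef(A^{(d)},\theta)$, Theorem 3.3 gives

$$
|\mu_n(\theta)-\mu_{n,d}|\le Cd^{-1/2}, \tag{5}
$$

where $C$ is independent of $n$ and $d$.

**The sparse program is local.** Fix $d$, and run the frozen program on $A^{(d)}$. By symmetry, $\mu_{n,d}=\mathbb E\,x^i_1$.

For each nonzero entry at a site $(l,\alpha,\beta)$, draw an edge from $\alpha$ to $\beta$, labeled by $l$ and the sign of the entry. Measure distances without regard to direction. Let $H_n$ be the isomorphism class of the rooted labeled graph formed by vertex $1$ and all edges with an endpoint at distance less than $M$ from it. A matrix multiplication looks only at neighbors, and the scalars are frozen. So $x^i_1$ is a function of $H_n$, and this function does not depend on $n$.

Let $H$ be a possible value of $H_n$, with $k$ vertices, $e$ edges, and $s$ vertices at distance less than $M$ from the root. Any placement of $H$ prescribes the entries at the $L(2sn-s^2)$ sites that touch these $s$ vertices. Therefore

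$$
\mathbb P(H_n=H)=\frac{(n-1)(n-2)\cdots(n-k+1)}{|\mathrm{Aut}\,H|}\Big(\frac d{2n}\Big)^{e}\Big(1-\frac dn\Big)^{L(2sn-s^2)-e}.
$$

This converges as $n\to\infty$, because $H$ is connected and so $e\ge k-1$.

Counting self-avoiding paths from the root bounds the expected number of vertices of $H_n$ by $\sum_{j=0}^M(2Ld)^j$. Only finitely many $H$ have a given number of vertices, so the laws of $H_n$ are tight. Hence $H_n$ converges in distribution, and so does $x^i_1$. Being tame, $x^i_1$ is bounded in $L^2$, so its mean $\mu_{n,d}$ converges as $n\to\infty$.

By (5), it follows that
$$\limsup_n\mu_n(\theta)-\liminf_n\mu_n(\theta)\le2Cd^{-1/2}$$
for every $d$. Letting $d\to\infty$ completes the proof. ∎
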